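\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Qb}{\overline{Q}}

\begin{document}
\title{Power--Delay Laws for Slotted Medium Access\\ with Sleeping Links in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless link saves power by sleeping, but a sleeping link learns nothing about its neighbors. Sleeping is known to be compatible with throughput optimality. This paper asks how much delay it must cost. We consider a fixed connected conflict graph with synchronized slots and independent Bernoulli arrivals at load $1-\eps$, where the graph and the rates are known. A protocol may spend on average $\omega\le1$ wake-ups per slot that deliver no packet. We prove three laws. First, the smallest mean backlog of a given bottleneck link is of order $\min\{\omega^{-1/2},\eps^{-1}\}$. Second, the total backlog has a threshold at $\omega\asymp\eps^2$. When $\omega=o(\eps^2)$, static time division is asymptotically optimal. When $\omega/\eps^2\to\infty$, the strictly smaller centralized optimum is asymptotically attained. Third, when the load approaches the relative interior of a facet of the capacity region, the excess over the centralized optimum is of order $\min\{\eps/\omega,\eps^{-1}\}$ if the nonzero coefficients of the facet are equal, and of order $\min\{\omega^{-1/2},\eps^{-1}\}$ otherwise. The first and third laws hold up to an additive $O(\log(1/\eps))$. The lower bounds allow awake neighbors to exchange arbitrary messages, while the upper bounds only require short probes and carrier sensing.
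\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{cheduling} in wireless networks is judged on throughput, delay and power. Throughput is well understood. Max-weight scheduling stabilizes every arrival rate in the interior of the capacity region \cite{TE}, and so do distributed schemes based on Carrier Sense Multiple Access (CSMA) \cite{JW,NTS,SST}. Delay is well understood for a centralized scheduler facing a single bottleneck. At load $1-\eps$, such a scheduler keeps the workload close to that of one pooled queue \cite{Stolyar,ES}, and in fact within $O(\log(1/\eps))$ of it \cite{Meyn,HVM}. All of these schemes observe the queues or the channel all the time.

Battery-powered links cannot afford this, and sensor network protocols keep their radios off for most of the time \cite{SMAC}. Maatouk, Assaad and Ephremides \cite{MAE} showed that sleeping is compatible with throughput optimality. In their CSMA scheme, a link with arrival rate $\lambda_k$ is awake for a fraction $\lambda_k+\omega_k$ of the time, where $\omega_k>0$ can be arbitrarily small. They interpreted $\omega_k$ as a power--delay tradeoff parameter and supported this reading by simulations. The tradeoff itself was left undetermined. How small can the delay be for a given awake overhead, under any protocol? How much overhead is needed to do as well as a centralized scheduler?

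Several lines of work come close to these questions. The square-root laws of Berry and Gallager \cite{BG} and Neely \cite{Neely} concern the power of the transmissions themselves, with a controller that sees the queues. The delay lower bounds of \cite{BBL} apply to particular families of CSMA rules. In \cite{KS,YZC}, protocol overhead is traded against delay, but the overhead is lost channel time. Low-delay decentralized protocols for collocated nodes that listen to the channel are given in \cite{Mohan}. Wake-ups are counted in \cite{Chang,Bender}, for leader election and contention resolution on a single channel. The closest work is that of Mendelson and Kuang \cite{MK} on load balancing. They track queues within an error $x$ using messages at rate $O(x^{-2})$, and they show that sparse communication suffices for optimality on the diffusion scale. To our knowledge, matching upper and lower bounds on the delay in terms of the awake overhead were not known, even for two interfering links.

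The primary contribution of this paper is to provide such bounds on every fixed connected conflict graph, in a slotted model with independent Bernoulli arrivals of known rates. Let $\omega=\sum_k\omega_k$.
\begin{itemize}
\item The least backlog of a given bottleneck link is of order $\min\{\omega^{-1/2},\eps^{-1}\}$, up to an additive logarithm (Theorem~\ref{th:link}). The lower bound has a version for every load, with a constant that does not depend on the graph.
\item In every heavy traffic direction with positive rates, an overhead $o(\eps^2)$ is asymptotically useless for the total backlog. Any overhead much larger than $\eps^2$ is asymptotically as good as full information (Theorem~\ref{th:threshold}).
\item When a single capacity constraint becomes tight, we find the order of the excess backlog up to an additive logarithm. Above the threshold it is $\eps/\omega$ or $\omega^{-1/2}$, according to the coefficients of the constraint (Theorem~\ref{th:facet}).
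\end{itemize}
Our second contribution is the method behind the lower bounds. Until two neighbors are awake together, the links evolve independently. This is a queueing version of the rectangle property of communication protocols \cite{KN}, and it does not depend on how much information a wake-up carries.

The rest of the paper is arranged as follows. Section II gives the model and the scheme. Section III establishes the three laws. Section IV discusses implementation, Section V gives examples and Section VI concludes. Two proofs are deferred to the appendices.

\section{System Model and Proposed Scheme}
\subsection{System Model}
There are $K\ge2$ links, which are the vertices of a connected conflict graph $G$. The capacity region $\Lambda$ is the convex hull of the indicator vectors of the independent sets of $G$. If $x\in\Lambda$ and $0\le y\le x$, then $y\in\Lambda$.

In each slot $t=0,1,\dots$, link $k$ receives one packet with probability $\lambda_k$, independently across links and slots. The vector $\lambda$ lies in the interior of $\Lambda$, and $\sigma_k^2=\lambda_k(1-\lambda_k)$. Let $A_k(t)$ and $D_k(t)$ count the arrivals and deliveries of link $k$ before slot $t$. We write
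\[
Q(t)=A(t)-D(t),\qquad Z(t)=A(t)-\lambda t .
\]
The links know $G$, $\lambda$ and $t$. They have unlimited memory and share a random seed that is independent of the arrivals. Under a \emph{protocol}, a slot proceeds as follows.
\begin{itemize}
\item Each link sees its own arrival and decides, from its own history, whether to be awake or asleep.
\item A sleeping link observes nothing else and delivers nothing.
\item In each connected component of the subgraph of awake links, the members may share their histories and jointly decide which of them deliver one packet. These links must hold a packet and form an independent set.
\end{itemize}
There is no other flow of information. In particular, receivers do not relay information between links.

Our lower bounds hold for all protocols. All our upper bounds are attained by \emph{probing protocols}, which use much less. A slot opens with one mini-slot, in which an awake link either emits a probe with no content or senses whether some neighbor does. Nothing else is exchanged. Control mini-slots and short probes also appear in \cite{NTS} and in \cite[Sec.~IV-C]{MAE}.

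\subsection{Performance Measures and Benchmarks}
The \emph{overhead} of a protocol is
\[
\limsup_{T\to\infty}\frac1T\,\E\,\#\{(k,t):t<T,\ \text{link $k$ is awake in slot $t$ and delivers nothing}\}.
\]
A protocol is \emph{stable} if $\E Q(t)/t\to0$. For a stable protocol with awake fractions $\lambda_k+\omega_k$, the overhead is $\sum_k\omega_k$. We say that two adjacent links \emph{meet} in a slot if both are awake. At most one of them delivers, so the rate of slots containing a meeting is at most the overhead.

By Little's law, delay is measured by the backlogs
\[
\Qb_k=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q_k(t),\qquad
\Qb=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_k\E Q_k(t).
\]
A queue changes by at most one per slot, so $\Qb<\infty$ implies stability. The tradeoff curve is
\[
J(\omega)=\inf\{\Qb:\ \text{the protocol has overhead at most }\omega\}.
\]
We compare it with two benchmarks. The first is $J_c$, the infimum of $\Qb$ over centralized schedulers that see all arrivals up to and including the current slot. Clearly $J_c\le J(\omega)$. The second describes static time division:
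\[
J_s=\min_{\mu\in\Lambda,\ \mu>\lambda}\ \sum_k\frac{\sigma_k^2}{2(\mu_k-\lambda_k)} .
\]

By \emph{heavy traffic} we mean that $\lambda=(1-\eps)\lambda^*$, where $\lambda^*$ is a fixed boundary point of $\Lambda$ with positive coordinates and $\eps>0$ is sufficiently small. This is assumed everywhere except in Theorem~\ref{th:link}(a). The positive constants $c,C$ depend only on $G$ and $\lambda^*$ and may change from line to line. We use the maximum norm $\|\cdot\|$, the unit vectors $e_k$, and the convention $1/0=\infty$.

At least one facet inequality $a\cdot x\le\beta$ with $a\ge0$ is tight at $\lambda^*$. A link with $a_k>0$ in such an inequality is a \emph{bottleneck link}. For this link, $a_k(\mu_k-\lambda_k)\le\beta\eps$ whenever $\lambda\le\mu\in\Lambda$. Together with the choice $\mu=\lambda^*$, this gives $c/\eps\le J_s\le C/\eps$.

Since $G$ is connected, $0<\lambda^*_k<1$ for every $k$. The smallest face of $\Lambda$ containing $\lambda^*$ therefore has two vertices that differ in coordinate $k$. We denote their difference by $v^k$, with the sign chosen so that $v^k_k=1$. Then $\|v^k\|=1$, and $a\cdot v^k=0$ for every facet inequality that is tight at $\lambda^*$.

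\subsection{Proposed Scheme}
In our schemes, all links compute the same rate vector $r(t)\in\Lambda$ and turn it into a schedule without conflicts. Put $R(t)=\sum_{u<t}r(u)$. For a real sequence $x$, let
\[
\Psi(x)(t)=x(t)-\min_{0\le s\le t}x(s).
\]
The map $\Psi$ is subadditive. We use the following standard rounding rule (compare \cite{Tijdeman}).

\begin{lemma}\label{lem:round}
There is a deterministic causal rule that offers each slot to an independent set, such that the number of slots offered to link $k$ before time $t$ is within $2^{K+1}$ of $R_k(t)$. If link $k$ uses every offered slot in which it has a packet, then $Q_k(t)\le\Psi(A_k-R_k)(t)+2^{K+2}$.
\end{lemma}
\begin{IEEEproof}
Keep a credit for each independent set, initially zero. In slot $t$, write $r(t)$ as a convex combination of independent sets and add the weights to the credits. Offer the slot to a set of largest credit, and subtract one from that credit. The credits then sum to zero and exceed $-1$, so their absolute values sum to at most $2^{K+1}$. The second claim follows from Lindley's recursion.
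\end{IEEEproof}

The main scheme has two layers.

\textbf{Signaling layer.} This layer requires $r_k(t)\ge\lambda^*_k/2$ for all $k$ and $t$. Choose a constant integer $L_0\ge2/\min_k\lambda_k$ such that every link is offered a slot among any $L_0$ consecutive slots. Divide time into frames of $L=KL_0+3K^2$ slots. A frame begins with $K$ rounds of $L_0$ slots.
\begin{itemize}
\item The first slot offered to a link in a round is its \emph{listening slot}. The link wakes up, senses the mini-slot, and delivers a packet if it has one.
\item The link uses its other offered slots only if it holds more than $B$ packets, where $B$ is an integer of order $\log(1/\eps)$. Because of this reserve, it nearly always has a packet to deliver when it listens.
\item A link may raise an \emph{alarm} at the start of a frame. It then probes in every slot of the $K$ rounds. A link that senses a probe does the same in all later rounds of the frame. Since $G$ is connected, the alarm reaches every link.
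\item After an alarm, all links stay awake for the last $3K^2$ slots, and each broadcasts three bits. A bit takes $K$ slots. The sender probes if the bit is one, and each link that senses a probe repeats it in the rest of these $K$ slots.
\end{itemize}
Such flooding is familiar from beeping networks \cite{GH}. It uses only the mini-slots and does not interrupt the data.

\textbf{Control layer.} The parameters are a set $H$ of monitored links, vectors $a,p,\mu\in[0,1]^H$ with $|\mu_k-\lambda_k|\le\eps$, a tolerance $b\ge2L$, a number $\theta\in[0,1/(6K)]$, and a constant speed $\kappa>0$. Let
\[
X(t)=(A_k(t)-\mu_kt)_{k\in H}.
\]
The links share an estimate $\hat x_n$ of $X$, which is updated at review times $t_n$. Start with $t_0=0$, $\hat x_0=0$ and $I_0=0$, and define
\[
\hat w_n=a\cdot\hat x_n+I_n,\qquad \ell_n=b+\theta\hat w_n .
\]
The time $t_{n+1}$ is the first frame boundary $t>t_n$ with $\|X(t)-X(t_n)\|\ge\ell_n$. Each link in $H$ tests its own coordinate and raises an alarm if needed. Every $k\in H$ then broadcasts the integer $y_k$ nearest to $(X_k(t_{n+1})-\hat x_{n,k})/\ell_n$, and all links set
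\[
\hat x_{n+1}=\hat x_n+\ell_ny,\qquad I_{n+1}=\max\{I_n,-a\cdot\hat x_{n+1}\}.
\]
Thus $\hat w_n\ge0$. Review $n$ is known to all links at time $t_n+L$. Accordingly, let $n(t)=n$ for $t_n+L\le t<t_{n+1}+L$, and $n(t)=0$ for $t<L$. The cumulative extra service $z(t)$ follows a target $\xi(t)$ at bounded speed:
\begin{equation}\label{eq:track}
\xi(t)=\hat x_{n(t)}-\hat w_{n(t)}p,\qquad
z(t+1)=z(t)+\alpha_t(\xi(t)-z(t)),\qquad
\alpha_t=\min\Big\{1,\frac{\kappa}{\|\xi(t)-z(t)\|}\Big\},
\end{equation}
with $z(0)=0$. The rates $r(t)$ will be given in terms of $z(t+1)-z(t)$ in each application. Informally, $\hat w_n$ estimates the workload, and $p$ says which links should hold it.

Reporting when an error reaches a threshold is the idea of event-triggered sampling \cite{AB,MK}. Planning from occasional reviews with a safety stock is the idea of discrete-review control \cite{Harrison}. The choice $\theta>0$ lets the tolerance grow with the workload, and this is what will produce the law $\eps/\omega$.

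\section{Power--Delay Analysis}
\subsection{Preliminary Results}
Let $\F_t$ be generated by the seed and the arrivals before slot $t$. Fix a protocol, a finite stopping time $s$, and a partition of the links into groups. The \emph{split run} agrees with the true run before $s$. From $s$ on, it applies the same rules to the same arrivals, but all edges between different groups are deleted. The rules are extended in any admissible way to histories that cannot occur in the true run.

\begin{lemma}\label{lem:split}
Given $\F_s$, the trajectory of each group in the split run is a function of that group's arrivals. These trajectories are therefore conditionally independent. The two runs coincide before the first slot $t\ge s$ in which links of different groups meet.
\end{lemma}
\begin{IEEEproof}
Use induction on the slot. In the split run, every component of awake links lies in one group, which proves the first claim. If the runs agree before a slot, the same links wake up in that slot. If no two groups meet, the components are the same too, and so are the outcomes.
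\end{IEEEproof}

We also use two standard facts. The first is Kingman's bound \cite{Kingman}. Let $N$ be a random walk with bounded i.i.d.\ steps that have mean $-\delta<0$, have variance $\varsigma^2$, and are at least $-M$. Then $\Psi(N)(t)$ converges in law, its mean increases to the stationary mean, and
\begin{equation}\label{eq:kingman}
\frac{\varsigma^2}{2\delta}-\frac M2\ \le\ \lim_{t\to\infty}\E\Psi(N)(t)\ \le\ \frac{\varsigma^2}{2\delta}.
\end{equation}
The second concerns random variables with $\E e^{uY(s)}\le M$ for all $s$, where $u>0$. For $\gamma>0$, Jensen's inequality and a geometric sum give
\begin{equation}\label{eq:max}
\E\max_{s\le t}\big(Y(s)-\gamma(t-s)\big)\le\frac1u\log\Big(M\Big(1+\frac1{u\gamma}\Big)\Big).
\end{equation}

Take constant rates in Lemma~\ref{lem:round}, and let links wake up only to deliver. Then (\ref{eq:kingman}) gives
\begin{equation}\label{eq:tdma}
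J(0)\le J_s+C\le C/\eps .
\end{equation}

The next two propositions describe the two layers of our scheme. Let $\nu$ be the upper limit of the expected number of reviews per slot.

\begin{proposition}\label{pr:signal}
For a suitable $B\le C\log(1/\eps)$, the overhead of the scheme is at most $C(\nu+\eps^2)$, and
\[
Q_k(t)\le\Psi(A_k-R_k)(t)+C\log(1/\eps)\qquad\text{for all $k$ and $t$.}
\]
\end{proposition}
\begin{IEEEproof}
By induction, $(Q_k-B)^+$ is at most the queue that uses every offered slot. Lemma~\ref{lem:round} then gives the backlog bound.

A frame with an alarm wastes at most $KL$ wake-ups. Any other wasted wake-up is a listening slot $t$ with $Q_k(t)=0$. Let $s<t$ be the last time with $Q_k(s)\ge B$. A delivery outside a listening slot leaves at least $B$ packets, so all deliveries in slots $s,\dots,t-1$ took place in listening slots. Hence
\[
A_k(t)-A_k(s)\le\lambda_k(t-s)/2+2-B .
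\]
By Hoeffding's inequality and a union bound over $s$, this has probability at most $Ce^{-cB}$. We choose $B$ to make this at most $\eps^2$. If no such $s$ exists, then $A_k(t)\le\lambda_kt/2+2$, and the probability of this tends to zero with $t$.
\end{IEEEproof}

\begin{proposition}\label{pr:control}
The reports satisfy $|y_k|\le3$, so three bits suffice. Let $W=\Psi(a\cdot X)$, $h=b+\theta W$ and $V=X-z$. Then:
\begin{itemize}
\item[(a)] $\|V(t)-W(t)p\|\le81Kh(t)+\Gamma(t)$, where $\Gamma(t)\ge0$ and $\E e^{c\Gamma(t)}\le C$ for all $t$.
\item[(b)] If $a\cdot p=1$, then $a\cdot z(t)$ is nonincreasing and $a\cdot V(t)\le W(t)+3Kb$.
\item[(c)] $\nu\le C\eps^2+C\limsup_{t\to\infty}\E[h(t)^{-2}]$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{The Delay of a Single Link}
Suppose that one link is delay sensitive and that the whole network cooperates to serve it. Its spare capacity is
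\[
\eps_k=\max\{x:\lambda+xe_k\in\Lambda\}.
\]
For a bottleneck link in heavy traffic, $c\eps\le\eps_k\le C\eps$.

\begin{theorem}\label{th:link}
(a) For every $\lambda$ in the interior of $\Lambda$, every stable protocol with overhead at most $\omega$ satisfies
\[
\Qb_k\ \ge\ 2^{-10}\min\Big\{\frac{\sigma_k}{\sqrt\omega},\frac{\sigma_k^2}{\eps_k}\Big\}-1\qquad\text{for every link }k.
\]
(b) In heavy traffic, for every link $k$ and every $\omega\in[0,1]$, some probing protocol with overhead at most $\omega$ has $\Qb\le C/\eps$ and
\[
\Qb_k\le C\min\{\omega^{-1/2},\eps^{-1}\}+C\log(1/\eps).
\]
\end{theorem}

The idea of part (a) is the following. During about $1/\omega$ slots, link $k$ is likely to meet nobody. The capacity that the others leave to it is then independent of its arrivals, which fluctuate by about $\sigma_k/\sqrt\omega$. The mismatch must become either backlog or unused capacity.

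\begin{IEEEproof}
\textbf{Part (a).} Let $m$ be the minimum in the statement. We may assume $m>2^{10}$. Put $T=\lfloor(m/(32\sigma_k))^2\rfloor$ and $y=\sigma_k\sqrt T$. Then
\begin{equation}\label{eq:choice}
4\le m/32-1/2\le y\le m/32,\qquad \omega T\le1/4,\qquad \eps_kT\le y/32 .
\end{equation}
Take a supporting inequality $a\cdot x\le\beta$ of $\Lambda$ at $\lambda+\eps_ke_k$. Since $\lambda$ is interior, $a_k>0$. Normalize so that $a_k=1$, which gives $\beta-a\cdot\lambda=\eps_k$.

Fix $s$, and write $\nabla$ for increments over $[s,s+T]$. The unused capacity $U_s=\beta T-a\cdot\nabla D$ is nonnegative. Split link $k$ from the other links at time $s$, and let $D^\circ$ count deliveries in the split run. If link $k$ meets nobody in these $T$ slots, then
\[
Q_k(s+T)-U_s=\nabla A_k-Y,\qquad Y=\beta T-Q_k(s)-\sum_{j\ne k}a_j\nabla D^\circ_j .
\]
By Lemma~\ref{lem:split}, $Y$ is independent of the binomial variable $\nabla A_k$. By Fourier inversion, each value of $\nabla A_k$ has probability at most
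\[
\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\sigma_k^2\sin^2(u/2)\big)^{T/2}du
\le\frac1{2\pi}\int_{\mathbb R}e^{-2y^2u^2/\pi^2}du<\frac{0.63}{y}.
\]
Hence $\PP(|\nabla A_k-Y|<y/4)\le0.63(1/2+1/y)\le1/2$. It follows that
\[
\E Q_k(s+T)+\E U_s\ge\frac y4\Big(\frac12-\PP(\text{link $k$ meets a neighbor in the window})\Big).
\]
Now average over $s$. By stability, the average of $\E U_s$ tends to $\eps_kT$. The average meeting probability has upper limit at most $\omega T$. So $\Qb_k+\eps_kT\ge y/16$, and (\ref{eq:choice}) gives $\Qb_k\ge y/32\ge2^{-10}m-1$.

\textbf{Part (b).} Use the scheme with $H=\{k\}$, $a=1$, $\mu=\lambda_k$ and $p=\theta=0$, so that $X=Z_k$. Set
\[
r(t)=\lambda^*+\big(z(t+1)-z(t)\big)v^k-(\eps\lambda^*_k-\eps^2)e_k .
\]
For a small constant $\kappa$, we have $r(t)\in\Lambda$ and $r(t)\ge\lambda^*/2$. Proposition~\ref{pr:control} gives $|V(t)|\le Cb+\Gamma(t)$. Moreover,
\begin{align*}
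A_k(t)-R_k(t)&=V(t)-\eps^2t,\\
A_j(t)-R_j(t)&=\big(Z_j(t)-v^k_jZ_k(t)-\eps\lambda^*_jt/2\big)+\big(v^k_jV(t)-\eps\lambda^*_jt/2\big),\qquad j\ne k.
\end{align*}
By Proposition~\ref{pr:signal}, (\ref{eq:kingman}) and (\ref{eq:max}), we obtain $\Qb_k\le Cb+C\log(1/\eps)$ and $\Qb\le Cb+C/\eps$. The overhead is at most $C_0(\eps^2+b^{-2})$ for a constant $C_0\ge1$. If $\omega\ge2C_0\eps^2$, take $b=2L+\sqrt{2C_0/\omega}$. Otherwise, the static schedule of (\ref{eq:tdma}) satisfies the claim.
\end{IEEEproof}

\begin{rem}
The proof of (a) only counts the meetings of link $k$. The bound therefore holds with $\omega$ replaced by the overhead of link $k$ and its neighbors. Power spent elsewhere in the network cannot remove it.
\end{rem}

\subsection{The Overhead Threshold}
We now turn to the total backlog. Any number of capacity constraints may be tight at $\lambda^*$ in the next theorem.

\begin{theorem}\label{th:threshold}
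In heavy traffic, the following hold.
\begin{itemize}
\item[(a)] If $\omega=o(\eps^2)$, then $J(\omega)/J_s\to1$ as $\eps\to0$.
\item[(b)] For $0<\omega\le1$,
\[
J(\omega)\le J_c+\frac{C\log(2+\omega/\eps^2)}{\sqrt\omega}.
\]
\item[(c)] $c/\eps\le J_c\le(1-c)J_s$.
\end{itemize}
In particular, $J(\omega)/J_c\to1$ if $\omega/\eps^2\to\infty$, while $\liminf J(\omega)/J_c>1$ if $\omega/\eps^2\to0$.
\end{theorem}

For (a), we show that links which rarely meet must respect a schedule fixed far in advance. By convexity, a constant schedule is then the best one. For (b), we do not need to know $J_c$. The links send coarse reports, and they replay the conditional expectation of what an arbitrary centralized scheduler would have done.

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{The Tradeoff at a Single Bottleneck}
Suppose now that $\lambda^*$ lies in the relative interior of a facet $a\cdot x\le\beta$. This holds for almost every direction of approach, and it is the resource pooling condition of \cite{Stolyar}. Normalize so that $\max_ka_k=1$, and let $H=\{k:a_k>0\}$. We have $|H|\ge2$, because $x_k\le1$ is implied by an edge inequality and nonnegativity. The facet is a \emph{rank facet} if $a_k=1$ for all $k\in H$. Define
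\[
J_p=\frac{\sum_ka_k^2\sigma_k^2}{2\beta\eps},\qquad
\psi=\begin{cases}\min\{\eps/\omega,\ \eps^{-1}\}&\text{for a rank facet,}\\
\min\{\omega^{-1/2},\ \eps^{-1}\}&\text{for any other facet.}\end{cases}
\]

\begin{theorem}\label{th:facet}
In heavy traffic, with $\lambda^*$ in the relative interior of a facet, every $\omega\in[0,1]$ satisfies
\[
c\psi-C\ \le\ J(\omega)-J_p\ \le\ C\psi+C\log(1/\eps).
\]
Moreover, $-C\le J_c-J_p\le C\log(1/\eps)$.
\end{theorem}

The two cases differ for the following reason. On a rank facet, it does not matter which bottleneck link holds the backlog. Frequent coordination is then needed only when the total is small, which is rare. On any other facet, some bottleneck queue must be kept short at all times, and Theorem~\ref{th:link} applies to it. The estimate on $J_c$ is a by-product, and estimates of this kind are already known \cite{Meyn,HVM}.

\begin{IEEEproof}
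\textbf{Step 1: The pooled queue.} Let $N(t)=a\cdot A(t)-\beta t$ and $P=\Psi(N)$. Since $\beta t-a\cdot D(t)$ is nondecreasing and $Q\ge0$, every scheduler satisfies
\begin{equation}\label{eq:delta}
\Delta(t):=a\cdot Q(t)-P(t)=\beta t-a\cdot D(t)+\min_{u\le t}N(u)\ \ge\ 0 .
\end{equation}
By (\ref{eq:kingman}), $\lim_t\E P(t)\ge J_p-C$. Hence $J_c\ge J_p-C$. The upper bound on $J_c$ will follow from $J_c\le J(1)$.

If the facet is not a rank facet, choose $k$ with $0<a_k<1$. Then $\sum_jQ_j\ge P+(1-a_k)Q_k$, and Theorem~\ref{th:link}(a) gives the lower bound.

\textbf{Step 2: Cycles on a rank facet.} Let $b$ be an integer with $b_0\le b\le1/(4\beta\eps)$, where $b_0\ge K$ is a large constant. Put $T=b^2$. We cut time into cycles, each of which starts with $P=0$. Let $s$ be the first time in a cycle with $P(s)\ge b$, so that $P(s)\le2b$. The $T$ slots starting at $s$ form the \emph{window}. The cycle ends at the first time $t\ge s+T$ with $P(t)=0$.

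The cycle lengths depend only on the arrivals. They are i.i.d.\ with finite variance. By the central limit theorem, $N$ rises by at least $b$ in $T$ slots with probability at least $c$. So the window opens after at most $Cb^2$ slots on average. Also $\E P(s+T)\le Cb$. By Wald's identity, the mean time for $P$ to reach zero from a level $w$ lies between $w/(\beta\eps)$ and $(w+\beta)/(\beta\eps)$. The mean cycle length is therefore at most $Cb/\eps$.

\textbf{Step 3: A meeting or a loss.} We claim that
\begin{equation}\label{eq:claim}
\PP(\text{a meeting in the window}\mid\F_s)+\PP\big(\Delta(s+T)\ge2b,\ P(s+T)\ge b/2\mid\F_s\big)\ge c .
\end{equation}
Split the links at time $s$ into two groups that both intersect $H$. For $i=1,2$, let $Z^i(u)$ be the sum of $Z_k(s+u)-Z_k(s)$ over the links of $H$ in group $i$. Consider the events
\[
E_i^{\pm}=\Big\{\max_{0\le u\le T}\big|Z^i(u)\mp4bu/T\big|\le b/8\Big\}.
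\]
By Donsker's theorem, all four events have probability at least a constant $q>0$ if $b_0$ is large. If the first term of (\ref{eq:claim}) is at least $q^2/6$, we are done. Assume that it is smaller.

Given $\F_s$, draw four independent arrival patterns for the window. For each group $i$, one is conditioned on $E_i^+$ and one on $E_i^-$. Let $S_i^\pm$ be the resulting number of deliveries by the links of $H$ in group $i$ during the window of the split run. Combine the patterns into the three scenarios $(+,+)$, $(+,-)$ and $(-,+)$. Each scenario has a meeting with probability less than $1/6$. So with probability at least $1/2$, none of them has a meeting, and the true and split runs agree in all three. We work on this event.

The scenario $(+,+)$ gives
\begin{equation}\label{eq:plus}
S_1^++S_2^+\le\beta T .
\end{equation}
A group can only deliver packets that it has. Since $a\cdot Q(s)\le2b+\Delta(s)$,
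\begin{equation}\label{eq:minus}
S_1^-+S_2^-\le a\cdot Q(s)+\beta T-7b\le\beta T+\Delta(s)-5b .
\end{equation}
In the two mixed scenarios, $|Z^1+Z^2|\le b/4$ throughout the window. As $\beta\eps T\le b/4$, the queue $P$ stays at or above $b/2$. By (\ref{eq:delta}), the two final values of $\Delta$ are
\[
\Delta(s)+\beta T-S_1^+-S_2^-\qquad\text{and}\qquad\Delta(s)+\beta T-S_1^--S_2^+ .
\]
By (\ref{eq:plus}) and (\ref{eq:minus}), their sum is at least $5b$. One of them is therefore at least $2b$.

It follows that one of the two mixed scenarios has $\Delta(s+T)\ge2b$ with probability at least $1/4$. The second term of (\ref{eq:claim}) is then at least $q^2/4$, which proves the claim.

\textbf{Step 4: Lower bound on a rank facet.} Charge a cycle $b^2/\eps$ if its window contains a meeting. If $\Delta(s+T)\ge2b$, also charge it $2b$ for each slot after the window. By (\ref{eq:delta}), $\Delta$ does not decrease while $P>0$. The charge is therefore at most the sum over the cycle of
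\begin{equation}\label{eq:charge}
\Delta(t)+(b^2/\eps)\,\mathbf 1\{\text{a meeting in slot }t\}.
\end{equation}
By (\ref{eq:claim}) and Wald's identity, the expected charge given the past of the cycle is at least $cb^2/\eps$. The charges have uniformly bounded second moments. The strong laws for martingale differences and for the cycle lengths show that the time average of (\ref{eq:charge}) has lower limit at least $cb$ almost surely. By Fatou's lemma,
\[
\limsup_{t\to\infty}\frac1t\sum_{u<t}\E\Delta(u)\ge cb-b^2\omega/\eps .
\]
Take $b=\lfloor c_1\psi\rfloor$ with a small constant $c_1$, so that the right side is at least $cb/2$. Since $\sum_kQ_k\ge P+\Delta$, the lower bound follows. If this $b$ is less than $b_0$, the bound already follows from Step 1.

\textbf{Step 5: Backlog of the scheme.} Use the scheme with the set $H$ and the vector $a$ of the facet, and with $\mu_k=\lambda^*_k-\eps^2$. Choose
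\[
\begin{cases}p_k=1/|H|\text{ for all }k\in H,\quad\theta=1/(81K^2)&\text{on a rank facet,}\\
p=e_j\text{ for some $j$ with }a_j=1,\quad\theta=0&\text{on any other facet.}\end{cases}
\]
Set $r_k(t)=\lambda^*_k+z_k(t+1)-z_k(t)$ for $k\in H$, and $r_k(t)=\lambda^*_k+\kappa$ for $k\notin H$. Since $a\cdot p=1$, Proposition~\ref{pr:control}(b) gives $a\cdot r(t)\le\beta$. No other facet is tight at $\lambda^*$. For a small constant $\kappa$, we therefore have $r(t)\in\Lambda$ and $r(t)\ge\lambda^*/2$.

By Proposition~\ref{pr:signal} and (\ref{eq:kingman}), each link outside $H$ has mean backlog at most $C\log(1/\eps)$. For $k\in H$, we have $A_k(t)-R_k(t)=V_k(t)-\eps^2t$, and so
\[
Q_k(t)\le V_k(t)+\max_{s\le t}\big(-V_k(s)-\eps^2(t-s)\big)+C\log(1/\eps).
\]
In both cases $p_k\ge81K\theta$, so Proposition~\ref{pr:control}(a) gives $-V_k(s)\le81Kb+\Gamma(s)$. By (\ref{eq:max}), the maximum has mean at most $Cb+C\log(1/\eps)$. Next,
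\[
\E\sum_{k\in H}V_k(t)\le\E W(t)+Cb .
\]
This follows from part (b) of the proposition on a rank facet, and from part (a) on any other facet. Finally, the drift of $a\cdot X$ is at most $-\beta\eps+K\eps^2$, so (\ref{eq:kingman}) gives $\E W(t)\le J_p+C$. Altogether,
\begin{equation}\label{eq:upper}
\Qb\le J_p+Cb+C\log(1/\eps).
\end{equation}

\textbf{Step 6: Overhead of the scheme.} If $\theta=0$, then $h=b$, and the overhead is at most $C_0(\eps^2+b^{-2})$ for a constant $C_0\ge1$.

On a rank facet, $h\ge\theta(b+W)$. Let $W_\infty$ have the stationary law of $W$, and let $\chi$ be an independent step of $a\cdot X$. Define $f(w)=w/b-\log(1+w/b)$ for $w\ge0$, and $f(w)=0$ for $w<0$. This function is convex, with $0\le f'\le1/b$ and $f''(w)=(b+w)^{-2}$ for $w>0$. We also have $\E\chi\ge-\beta\eps$, $\chi\le K$ and $\E(\chi^+)^2\ge c$. Stationarity and Taylor's formula give
\[
0=\E\big[f(W_\infty+\chi)-f(W_\infty)\big]\ge-\frac{\beta\eps}b+c\,\E\big[(b+W_\infty+K)^{-2}\big].
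\]
Hence $\lim_t\E[h(t)^{-2}]\le C\eps/b$, and the overhead is at most $C_0(\eps^2+\eps/b)$ for a constant $C_0\ge1$.

If $\omega\ge2C_0\eps^2$, take $b=2L+2C_0\eps/\omega$ on a rank facet and $b=2L+\sqrt{2C_0/\omega}$ on any other facet. The overhead is then at most $\omega$, and (\ref{eq:upper}) is the desired bound. If $\omega<2C_0\eps^2$, then $\psi\ge c/\eps$, and (\ref{eq:tdma}) suffices.
\end{IEEEproof}

\section{Implementation Considerations}
\subsection{Power Model}
The energy needed to deliver the packets is the same for all stable protocols. If a fruitless wake-up costs an energy between two positive constants, the remaining radio power is of order $\omega$. The three laws then hold for this power as well.

A positive cost per wake-up is an essential assumption. In the continuous-time model of \cite{MAE}, sensing is instantaneous and a wake-up can be arbitrarily short. The awake fraction alone does not limit how often a link observes the channel in that model, and our theorems are not statements about it.

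\subsection{Signaling without Mini-Slots}
The threshold at $\eps^2$ does not depend on the mini-slot. In the protocol of Appendix B, Part 2, one can reserve the first $C\log(1/\eps)$ slots of each block for the reports and replace the probes by full-length dummy packets.

Indeed, for $\omega\le\eps^{3/2}$, the spare service per block in that proof is $2\gamma T\ge c\eps^{-1/4}$. This is much larger than the service lost. Split the spare service into three parts instead of two, and use one part to absorb the loss. The backlog bound then changes only in its constant. A larger budget can simply be reduced to $\eps^{3/2}$. Hence ordinary carrier sensing attains $(1+o(1))J_c$ whenever $\omega/\eps^2\to\infty$.

\subsection{Knowledge and Complexity}
Unlike the scheme of \cite{MAE}, our protocols need a common slot counter, knowledge of $G$ and $\lambda$, and occasional control signals. Granting these makes the lower bounds stronger, but it is a real requirement for the upper bounds. Except in Theorem~\ref{th:link}(a), the constants depend on the network and may be very large. The protocol of Theorem~\ref{th:threshold}(b) is not claimed to be computationally efficient.

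\section{Examples}
\textbf{One collision domain.} Let $G$ be complete and $\lambda^*_k=1/K$. Then $J_p=K\sigma_1^2/(2\eps)$ and $J_s=KJ_p$. Crossing the threshold therefore divides the optimal mean delay by $K$ in the limit, although the overhead may tend to zero on both sides.

\textbf{Perfect graphs and wheels.} In a perfect graph, every facet other than a nonnegativity constraint is a clique inequality \cite{Chvatal}. The law $\eps/\omega$ thus applies at every single bottleneck of a complete, bipartite or interval graph. Now take a cycle of five links and a sixth link, numbered $0$, that interferes with all of them. The inequality $x_0+\frac12(x_1+\dots+x_5)\le1$ defines a facet that is not a rank facet, and the square-root law applies there. Table~\ref{tab} compares the two cases.

\begin{table}[ht]
\centering
\caption{Optimal excess backlog $J(\omega)-J_c$ at a single bottleneck}
\label{tab}
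\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Overhead $\omega$ & Rank facet & Other facet\\ \hline
$o(\eps^2)$ & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-1})$\\
$\eps^{3/2}$ & $\Theta(\eps^{-1/2})$ & $\Theta(\eps^{-3/4})$\\
$\eps$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-1/2})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have bounded from both sides the delay that sleeping must cost in a slotted network with a fixed conflict graph, known Bernoulli traffic and a load close to capacity. A bottleneck link obeys a square-root law. The network as a whole passes from static time division to centralized performance at an overhead of order $\eps^2$. At a single bottleneck, the coefficients of the tight constraint decide how fast the remaining excess disappears.

Three questions remain open. The first is the order of the excess when several constraints are tight, where above the threshold we only have the upper bound of Theorem~\ref{th:threshold}(b). The second is the dependence on the number of links. The third is the additional cost of working without a common clock.

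\appendices
\section{Proof of Proposition~\ref{pr:control}}
\textbf{Step 1: Accuracy of the estimate.} We prove by induction that $\|X(t_n)-\hat x_n\|\le\ell_n$. This holds for $n=0$. The steps of $X$ have norm at most one. Each time in $[t_n,t_{n+1}+L]$ is within $2L\le\ell_n$ slots of a frame boundary $t'$ with $\|X(t')-X(t_n)\|<\ell_n$. The induction hypothesis therefore gives
\begin{equation}\label{eq:acc}
\|X(t)-\hat x_n\|\le3\ell_n\qquad\text{for }t_n\le t\le t_{n+1}+L .
\end{equation}
Hence $|y_k|\le3$ and $|\hat w_{n+1}-\hat w_n|\le3K\ell_n$. Since $3K\theta\le1/2$, we get $\ell_{n+1}\ge\ell_n/2$. The rounding error is at most $\ell_n/2$, which completes the induction.

\textbf{Step 2: Accuracy of the workload.} Fix $t$ and let $n=n(t)$. For $u\le t$ and $m=n(u)$, (\ref{eq:acc}) gives
\[
a\cdot X(u)\ge\hat w_m-I_m-3K(b+\theta\hat w_m)\ge-I_n-3Kb .
\]
Conversely, let $m\le n$ be the first index with $I_m=I_n$. Then $\hat w_m=0$ and $\ell_m=b$, so $a\cdot X(t_m)\le-I_n+Kb$. Therefore
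\begin{equation}\label{eq:idle}
\Big|I_n+\min_{u\le t}a\cdot X(u)\Big|\le3Kb .
\end{equation}
Together with (\ref{eq:acc}), this gives
\[
|\hat w_n-W(t)|\le3K\ell_n+3Kb\le6Kb+\hat w_n/2 .
\]
Since $6K\theta\le1$, it follows that
\begin{equation}\label{eq:scale}
h(t)/2\le\ell_{n(t)}\le3h(t).
\end{equation}
The ideal target $\xi^\circ(t)=X(t)-W(t)p$ thus satisfies
\begin{equation}\label{eq:ideal}
\|\xi(t)-\xi^\circ(t)\|\le9K\ell_{n(t)}\le27Kh(t).
\end{equation}

\textbf{Step 3: Part (a).} The claim is trivial at $t=0$, so fix $t\ge1$. Put $d_u=\|z(u)-\xi^\circ(t)\|$ and $\rho_u=\|\xi(u)-\xi^\circ(t)\|$. We need to bound $d_t=\|V(t)-W(t)p\|$. By (\ref{eq:track}),
\[
d_{u+1}\le(1-\alpha_u)d_u+\alpha_u\rho_u .
\]
If $\alpha_u=1$ or $d_u\le3\rho_u$, then $d_{u+1}\le3\rho_u$. Otherwise $\alpha_u\ge\kappa/(d_u+\rho_u)$, and
\[
d_{u+1}\le d_u-\kappa\frac{d_u-\rho_u}{d_u+\rho_u}\le d_u-\frac\kappa2 .
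\]
Since $d_0=\rho_0$, iteration gives
\[
d_t\le\max_{u<t}\big(3\rho_u-\kappa(t-1-u)/2\big).
\]
Let $O_u=\max_{u\le s\le t}\|X(s)-X(t)\|$. Then $|W(u)-W(t)|\le3KO_u$. By (\ref{eq:ideal}), $3\rho_u\le81Kh(t)+C_2O_u$, where $C_2$ depends only on $K$. Hence $d_t\le81Kh(t)+\Gamma(t)$, with
\[
\Gamma(t)=\kappa+\max_{s\le t}\big(C_2\|X(t)-X(s)\|-\kappa(t-s)/2\big).
\]
The drift of $X$ has norm at most $\eps\le\kappa/(4C_2)$. By Hoeffding's inequality, for $x\ge0$,
\[
\PP(\Gamma(t)>\kappa+x)\le\sum_{m\ge1}2K\exp\Big(-\frac{2(x+\kappa m/4)^2}{C_2^2m}\Big)\le Ce^{-cx}.
\]
This proves (a).

\textbf{Step 4: Part (b).} If $a\cdot p=1$, then $a\cdot\xi(t)=-I_{n(t)}$ is nonincreasing. Induction in (\ref{eq:track}) gives
\[
a\cdot z(t)\ge a\cdot z(t+1)\ge a\cdot\xi(t)\ge a\cdot\xi(t+1).
\]
So $a\cdot V(t)\le a\cdot X(t)+I_{n(t)}$, which is at most $W(t)+3Kb$ by (\ref{eq:idle}).

\textbf{Step 5: Part (c).} Put $g_n=\ell_n^{-2}+\eps^2$ and $\tau_n=1/(2Kg_n)$. Then $\tau_n\le\ell_n^2/(2K)$ and $\eps\tau_n\le\ell_n/4$. Kolmogorov's maximal inequality, applied to each coordinate of $X$, gives
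\[
\PP(t_{n+1}-t_n\ge\tau_n\mid\F_{t_n})\ge1/2 .
\]
On this event, the $\lceil\tau_n\rceil$ slots $u$ starting at $t_n+L$ all have $n(u)=n$. The sum of $g_{n(u)}$ over these slots is at least $1/(2K)$. Since $\tau_n\le\eps^{-2}$,
\[
\E\,\#\{n:t_n<t\}\le4K\sum_{u\le t+L+\eps^{-2}}\E g_{n(u)} .
\]
By (\ref{eq:scale}), $g_{n(u)}\le4h(u)^{-2}+\eps^2$. Dividing by $t$ proves (c).\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:threshold}}
The auxiliary notation is local to each part.

\subsection*{Part 1: Proof of (a)}
The upper bound is (\ref{eq:tdma}). For the lower bound, take for each $\eps$ a protocol with overhead at most $\omega=o(\eps^2)$. Fix integers $N>n\ge1$ and a number $\delta>0$ with $\eta=(N+1)\delta<1$. Let $T=\lceil1/(\eps^2\sqrt n)\rceil$.

\textbf{Step 1: A schedule fixed in advance.} Consider a window that starts at time $s$ and consists of $N$ cells of $T$ slots. Call $s$ \emph{calm} if the conditional probability, given $\F_s$, of a meeting in the window is less than $\delta^K$. By Markov's inequality, the long-run average probability that $s$ is not calm is at most $\delta^{-K}NT\omega=o(1)$.

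Condition on $\F_s$ and suppose that $s$ is calm. Split the links into singletons. Let $S_{k,i}$ count the deliveries of link $k$ in cell $i$ of the split run. Let $m_{k,i}$ be the largest integer with $\PP(S_{k,i}\ge m_{k,i})\ge\delta$. Then $m_{k,i}\ge0$ and $\PP(S_{k,i}>m_{k,i})<\delta$.

Fix $i$. By Lemma~\ref{lem:split}, with probability at least $\delta^K$ we have $S_{k,i}\ge m_{k,i}$ for all $k$. Since $s$ is calm, this happens with positive probability in the absence of any meeting. The $S_{k,i}$ are then true deliveries. Consequently,
\begin{equation}\label{eq:feasible}
(m_{k,i})_{k}\in T\Lambda\qquad\text{for every cell }i.
\end{equation}

\textbf{Step 2: Comparison of backlogs.} Let $\alpha_{k,i}$ count the arrivals of link $k$ in cell $i$. Put
\[
P_{k,j}=\max_{0\le l\le j}\sum_{i=l+1}^j(\alpha_{k,i}-m_{k,i}),\qquad\rho_{k,j}=\E[P_{k,j}\mid\F_s].
\]
Outside an event of conditional probability at most $\eta$, there is no meeting and $S_{k,i}\le m_{k,i}$ for all $i$. In that case $Q_k(s+jT)\ge P_{k,j}$. The variable $P_{k,j}$ is within $\sum_i|\alpha_{k,i}-\lambda_kT|$ of a constant, so its standard deviation is at most $N\sqrt T$. By the Cauchy--Schwarz inequality,
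\begin{equation}\label{eq:compare}
\E[Q_k(s+jT)\mid\F_s]\ge(1-\eta)\rho_{k,j}-N\sqrt{\eta T}.
\end{equation}

\textbf{Step 3: Convexity.} The function
\[
\Phi_k(x_1,\dots,x_n)=\E\max_{0\le l\le n}\sum_{i=l+1}^n(\alpha_{k,i}-x_i)
\]
is convex. Apply it to the $N$ blocks of $n$ cyclically consecutive entries of $(m_{k,1},\dots,m_{k,N})$. A block ending at $j\ge n$ gives at most $\rho_{k,j}$. A block ending at $j<n$ wraps around and gives at most $\rho_{k,j}+\rho_{k,N}$. The average of the blocks has all its entries equal to $\overline m_k=N^{-1}\sum_im_{k,i}$, and $\overline m\in T\Lambda$ by (\ref{eq:feasible}). Jensen's inequality yields
\[
\sum_k\Big(\sum_{j=1}^N\rho_{k,j}+n\rho_{k,N}\Big)\ge NJ^{(n)},\qquad
J^{(n)}:=\min_{\mu\in\Lambda}\sum_k\Phi_k(T\mu_k,\dots,T\mu_k).
\]
Combine this with (\ref{eq:compare}) and average over $s$. We get
\[
\Qb\ge(1-o(1))(1-\eta)\frac N{N+n}J^{(n)}-KN\sqrt{\eta T}.
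\]
By (\ref{eq:kingman}), $J^{(n)}\le J_s\le C_0/\eps$ for a constant $C_0$. Multiply by $\eps$. Let first $\eps\to0$, then $\delta\to0$, and then $N\to\infty$. This gives
\begin{equation}\label{eq:Jn}
\liminf_{\eps\to0}\eps\big(\Qb-J^{(n)}\big)\ge0\qquad\text{for every }n.
\end{equation}

\textbf{Step 4: The constant.} Let $\mathcal B$ be a standard Brownian motion, let $s_k^2=\lambda^*_k(1-\lambda^*_k)$, and put
\[
g_{k,n}(d)=\E\max_{0\le l\le n}\big(s_k\mathcal B(l/\sqrt n)-dl/\sqrt n\big).
\]
For $d>0$, dominated convergence gives
\[
\lim_{n\to\infty}g_{k,n}(d)=\E\sup_{u\ge0}\big(s_k\mathcal B(u)-du\big)=\frac{s_k^2}{2d}.
\]
The functions are nonnegative and monotone in $d$, and the limit is continuous and vanishes at infinity. So the convergence is uniform on $[d_0,\infty)$ for each $d_0>0$. Choose $d_0$ with $s_k^2/(2d_0)>C_0+1$ for all $k$. Given $\zeta\in(0,1)$, choose $n$ so that the error on $[d_0,\infty)$ is at most $\zeta$.

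Let $\mu$ attain $J^{(n)}$. Consider any subsequence along which $(\mu_k-\lambda_k)/\eps\to d_k\in[-\infty,\infty]$ for every $k$. If $d_k<d_0$ for some $k$, then monotonicity, the central limit theorem and Fatou's lemma give $\liminf\eps J^{(n)}\ge g_{k,n}(d_0)>C_0$. This is impossible. Hence all $d_k\ge d_0$, and eventually $\mu>\lambda$. The same limit argument gives
\[
\liminf\eps J^{(n)}\ge\sum_k\frac{s_k^2}{2d_k}-K\zeta\ge\limsup\eps J_s-K\zeta .
\]
With (\ref{eq:Jn}), we obtain $\liminf\eps(\Qb-J_s)\ge-K\zeta$. Since $\zeta$ is arbitrary and $J_s\ge c/\eps$, this proves (a).

\subsection*{Part 2: Proof of (b)}
Put
\[
M=\log(2+\omega/\eps^2),\qquad T=\lceil C_1M/\omega\rceil,\qquad\delta=\eps\sqrt T,
\]
where $C_1$ is a large constant. If $\delta>1/2$, then $1/\eps\le CM/\sqrt\omega$ and (\ref{eq:tdma}) suffices. So assume $\delta\le1/2$. Since $\delta^2\ge\eps^2/\omega$, we have $\log(1/\delta)\le M$. By concavity, $M\ge\omega\log(1+\eps^{-2})$, and so $T\ge C_1\log(1/\eps)$.

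\textbf{Step 1: Reports.} Divide time into blocks of $T$ slots. Let $\zeta_n=Z((n+1)T)-Z(nT)$. During block $n+1$, link $k$ broadcasts
\[
y_{k,n}=\big\lfloor\zeta_{k,n}/(\delta\sqrt T)\big\rfloor,
\]
using a prefix code of length at most $C\log(2+|y_{k,n}|)$. Each bit is flooded in $K$ slots with all links awake, as in Section II-C. At all other times, links wake up only to deliver.

Since $|y_{k,n}|\le1+1/\eps$, the reports fit in a block if $C_1$ is large. Since $\E|y_{k,n}|\le1+1/\delta$, Jensen's inequality bounds their expected cost by $CM$ wake-ups per block. The overhead is therefore at most $\omega$ if $C_1$ is large.

\textbf{Step 2: Replay.} Fix a centralized scheduler with finite backlog $\Qb^c$, queues $Q^c$ and deliveries $D^c$. We may assume that the long-run average over $n$ of $\sum_k\E Q^c_k(nT)$ is at most $\Qb^c$. To arrange this, first run the scheduler on fictitious arrivals for a number of slots that is uniform in $\{0,\dots,T-1\}$. Then continue it on the real arrivals, and offer its deliveries to the real queues. These start empty and are dominated by the simulated ones.

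Let $\mathcal G_n$ be generated by $y_0,\dots,y_n$, and define
\[
u_n=\E[D^c((n+1)T)-D^c(nT)\mid\mathcal G_n],\qquad
q_n=\E[Q^c((n+1)T)\mid\mathcal G_n],\qquad
\chi_n=\zeta_n-\E[\zeta_n\mid y_n].
\]
Then $u_n\in T\Lambda$ and $q_n\ge0$. The $\chi_n$ are i.i.d.\ with mean zero, and $\|\chi_n\|\le\delta\sqrt T$. Later reports are independent of the earlier arrivals and deliveries. Hence $\sum_{m\le n}u_m=\E[D^c((n+1)T)\mid\mathcal G_n]$, which gives
\begin{equation}\label{eq:replay}
A((n+1)T)-\sum_{m=0}^nu_m=q_n+\sum_{m=0}^n\chi_m .
\end{equation}
All links know $u_{n-2}$ at the start of block $n$. During that block, they apply Lemma~\ref{lem:round} to
\[
r(t)=(1-\delta)u_{n-2}/T+\delta\lambda^*\in\Lambda,
\]
where $u_{-2}=u_{-1}=\lambda T$.

\textbf{Step 3: Backlog.} Fix a link $k$ and omit its index. Let $\gamma=\delta\eps\lambda^*_k/2$, and set $q_m=\zeta_m=\chi_m=0$ for $m<0$. By (\ref{eq:replay}),
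\[
A(nT)-R(nT)=(1-\delta)q_{n-3}+U_n+\rho_n-2\gamma nT,
\]
where
\[
U_n=\sum_{m<n}\big((1-\delta)\chi_m+\delta\zeta_m\big),\qquad
\rho_n=(1-\delta)\sum_{m=n-2}^{n-1}(\zeta_m-\chi_m).
\]
Let $\tilde q$ and $\tilde U$ interpolate linearly the values $q_{n-3}$ and $U_n$, placed at the times $nT$. Since $R$ is linear on each block,
\[
A(t)-R(t)=(1-\delta)\tilde q(t)+\big(\tilde U(t)-\gamma t\big)+\big(E(t)-\gamma t\big).
\]
Here $E$ is the interpolation of $\rho_n$, plus the deviation of $A$ from its own interpolation. We apply $\Psi$ to the three terms separately.

The first term is nonnegative, so it contributes at most $\tilde q(t)$. Summed over the links and averaged over time, its mean is at most $\Qb^c$.

For the second term, $\Psi$ is convex in $t$ on each block. At the block boundaries, it is the reflected random walk with drift $-\gamma T$ and step variance at most $4\delta^2T$. By (\ref{eq:kingman}), its mean is at most $2\delta^2/\gamma\le C\sqrt T$.

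For the third term, let $\sqrt T\,Y_n$ be the maximum of $|E|$ on block $n$. Hoeffding's maximal inequality gives $\E e^{uY_n}\le Ce^{Cu^2}$ for all $u>0$. On block $n$, this term contributes at most
\[
\sqrt T\,Y_n+\sqrt T\max_{m\le n}\big(Y_m-\gamma\sqrt T(n-m)\big)+\gamma T .
\]
We have $\gamma\sqrt T=\delta^2\lambda^*_k/2$ and $\log(1/\delta)\le M$. Using (\ref{eq:max}) with $u=\sqrt M$, the mean of this expression is at most $C\sqrt{TM}$.

By Lemma~\ref{lem:round}, $\Qb\le\Qb^c+C\sqrt{TM}\le\Qb^c+CM/\sqrt\omega$. The constant does not depend on the centralized scheduler, so taking the infimum proves (b).

\subsection*{Part 3: Proof of (c)}
Take a facet inequality $a\cdot x\le\beta$ that is tight at $\lambda^*$, with $\max_ka_k=1$. The inequality (\ref{eq:delta}) holds for every scheduler, and (\ref{eq:kingman}) then gives $J_c\ge c/\eps$.

For the upper bound, let $\mu$ attain $J_s$, and replace each $\mu_j$ by $\min\{\mu_j,\lambda_j+\sqrt\eps\}$. The sum defining $J_s$ increases by at most $C/\sqrt\eps$, and now $\|\mu-\lambda^*\|\le\sqrt\eps$. Let $k$ be the index of the largest term of this sum. A centralized scheduler can apply Lemma~\ref{lem:round} to
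\[
r(t)=\mu+\eta\big(Z_k(t+1)-Z_k(t)\big)v^k .
\]
For a small constant $\eta>0$, these rates lie in $\Lambda$. Indeed, the facet inequalities that are tight at $\lambda^*$ are unaffected by $v^k$, and the others are slack near $\lambda^*$.

The walk $A_j-R_j$ has drift $\lambda_j-\mu_j$. Its step variance is $(1-\eta)^2\sigma_k^2$ for $j=k$, and at most $(1+C\eta^2)\sigma_j^2$ for $j\ne k$. By (\ref{eq:kingman}),
\[
J_c\le\big(1-\eta/K+C\eta^2\big)\big(J_s+C/\sqrt\eps\big)+C .
\]
Choose $\eta$ small and recall that $J_s\ge c/\eps$. This proves (c). The last assertion of the theorem follows from (a), (b), (c) and the monotonicity of $J$.\hfill\IEEEQED

\end{document}
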